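# The Group Lasso Path without Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Mishkin and Pilanci: under group general position, the group lasso has a unique solution that depends continuously on the regularization parameter. Their proofs begin by describing the optimal set through first-order conditions. We instead compare objective values at the midpoint of two solutions, at a rescaling of this midpoint, and on a small sphere. The argument is self-contained and uses no derivatives, subgradients, dual variables, or theory of set-valued maps. It also applies when each block is constrained to a convex cone.

## 1. Introduction

The group lasso (Yuan and Lin, 2006) fits a linear model while penalizing the Euclidean norms of prescribed blocks of weights. A single parameter sets the strength of the penalty, and varying it traces out the *solution path*. Tuning this parameter on a grid makes sense only if the path does not jump. The same concern arises for two-layer ReLU networks, whose convex reformulations are group lasso problems with cone constraints (Pilanci and Ergen, 2020).

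Mishkin and Pilanci (2022, Theorem 8) rule out jumps under a condition on the data called *group general position*. Their theorem asserts both that the solution is unique and that it varies continuously. This paper proves both assertions directly from the definition of a minimizer.

The main saving is in uniqueness. Rescaling the non-zero blocks of a vector changes both its fit and its penalty linearly. At a minimizer, any small rescaling that preserves the fit must therefore preserve the penalty, and this produces an affine dependence of the kind that group general position forbids. The optimal set never has to be described.

### 1.1. Related Work

**Proofs of Continuity:** The original proof applies the implicit function theorem to an augmented KKT system and then takes limits at the points where the active set changes. Mishkin and Pilanci (2023, Sections 3.1 and 3.4) give the simplest earlier proof we know of. It derives continuity from closedness and openness of point-to-set maps, but still reaches uniqueness through KKT conditions and a characterization of the optimal set. Using second-order variational analysis, Nghia (2024) proves the stronger statement that the solution map is Lipschitz where it is locally single-valued in the targets and the parameter.

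**Sources of the Argument:** Each of our steps has precedents. Solutions are known to share their fit (Roth and Fischer, 2008) and their block directions (Foygel and Drton, 2010, Theorem 1). Vaiter et al. (2012, Lemma 4) rescale blocks along a linear dependence to shrink the support of a solution, verifying optimality with first-order conditions. For the $\ell_1$ penalty, related averaging and perturbation arguments appear in Rosset et al. (2004) and Foucart and Rauhut (2013, Theorem 3.1). Tibshirani (2013, Section 2.2) turns a linear dependence among at most $n+1$ columns into an affine one by pairing it with the residual. The comparison on a sphere is a standard device for convex minimization (Hjort and Pollard, 1993, Lemma 2). Our contribution is to combine these ideas into a complete proof that needs no optimality conditions.

## 2. Notation

The feature indices $\{1,\dots,d\}$ are partitioned into blocks $b_1,\dots,b_m$. We write $w_i$ for the part of $w\in\mathbb{R}^d$ indexed by $b_i$, and $X_i$ for the corresponding columns of $X\in\mathbb{R}^{n\times d}$. Thus $Xw=\sum_i X_iw_i$. The Euclidean norm is $\|\cdot\|$. The penalty $R(w)=\sum_i\|w_i\|$ is also a norm on $\mathbb{R}^d$.

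## 3. The Group Lasso

For targets $y\in\mathbb{R}^n$ and $\lambda\ge0$, the objective and its optimal set are

$$
f_\lambda(w)=\tfrac12\|Xw-y\|^2+\lambda R(w),\qquad \mathcal{W}^*(\lambda)=\arg\min_w f_\lambda(w).
$$

We work under the hypothesis of Mishkin and Pilanci (2022, Assumption 6).

**Assumption 1 (Group General Position)** *For every set $\mathcal{E}$ of at most $n+1$ block indices and every choice of unit vectors $z_i\in\mathbb{R}^{|b_i|}$, none of the points $X_iz_i$, $i\in\mathcal{E}$, lies in the affine hull of the others.*

The bound $n+1$ counts blocks, as it does in their uniqueness proof. Their notation could also be read as counting columns, but uniqueness is false under that reading. Indeed, the condition would then be vacuous for $X=[\,1\;\,0\;\,1\;\,0\,]$ with blocks $\{1,2\}$ and $\{3,4\}$. Yet for $y=1$ and $\lambda=\frac12$, every $(a,0,\frac12-a,0)$ with $0\le a\le\frac12$ is optimal.

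**Proposition 2** *Under Assumption 1, $f_\lambda$ has exactly one minimizer for every $\lambda>0$.*

The proof is in Appendix A. The restriction $\lambda>0$ also appears in their uniqueness result and cannot be removed. For example, $X=[\,1\;\,2\,]$ with singleton blocks satisfies Assumption 1, but $f_0$ has a line of minimizers.

## 4. Continuity of the Solution Path

A unique minimizer confines all minimizers at nearby parameters to a small ball. This requires no assumption on $X$. Proofs for this section are in Appendix B.

**Proposition 3** *Suppose $\lambda\ge0$ and $\mathcal{W}^*(\lambda)=\{w\}$, and let $\epsilon>0$. For all $\mu\ge0$ sufficiently close to $\lambda$, every $v\in\mathcal{W}^*(\mu)$ satisfies $R(v-w)<\epsilon$.*

The two propositions give the main theorem.

**Theorem 4** *For any $X$ and $y$, the group lasso solution is continuous on the set of $\lambda\ge0$ at which it is unique. Under group general position, this set contains every $\lambda>0$.*

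The table shows what replaces each part of the simplest earlier proof.

| Step | Mishkin and Pilanci (2023) | This paper |
|---|---|---|
| Two solutions give a linear dependence | Uniqueness of the fit, KKT conditions, the equicorrelation set, and a description of $\mathcal{W}^*(\lambda)$ | The midpoint identity, Eq. (1) |
| The dependence is affine | Equicorrelation with the residual | Rescaling the midpoint |
| Uniqueness gives continuity | Closedness and openness of point-to-set maps | One inequality, Eq. (3) |

### 4.1. Cone Constraints

Mishkin and Pilanci (2023, Proposition 3.5) state the general position criterion only for the unconstrained problem, where no multipliers enter the optimality conditions. Our proof uses only convex combinations and positive rescalings of blocks, so it also covers cone constraints.

**Corollary 5** *Constrain each $w_i$ to a non-empty closed convex cone $\mathcal{K}_i$, and suppose Assumption 1 holds for unit vectors $z_i\in\mathcal{K}_i$. Then the constrained problem has a unique solution for every $\lambda>0$, and this solution is continuous in $\lambda$.*

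## 5. Conclusion

Uniqueness and continuity of the group lasso path follow from the triangle inequality, the linear dependence of $n+1$ vectors in $\mathbb{R}^n$, convexity, and compactness. The same proof handles the cone constraints of convex ReLU models. Whether a given ReLU model satisfies the hypothesis of Corollary 5 is a separate question, which we do not address.

## References

[FD10] Rina Foygel and Mathias Drton. "Exact block-wise optimization in group lasso and sparse group lasso for linear regression". arXiv:1010.3320 (2010).

[FR13] Simon Foucart and Holger Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[HP93] Nils Lid Hjort and David Pollard. "Asymptotics for minimisers of convex processes". Technical report (1993). arXiv:1107.3806.

[MP22] Aaron Mishkin and Mert Pilanci. "The Solution Path of the Group Lasso". In: *OPT2022: 14th Annual Workshop on Optimization for Machine Learning*. 2022.

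[MP23] Aaron Mishkin and Mert Pilanci. "Optimal Sets and Solution Paths of ReLU Networks". In: *International Conference on Machine Learning*. 2023. arXiv:2306.00119.

[Ngh24] Tran T. A. Nghia. "Geometric characterizations of Lipschitz stability for convex optimization problems". arXiv:2402.05215 (2024).

[PE20] Mert Pilanci and Tolga Ergen. "Neural Networks are Convex Regularizers: Exact Polynomial-time Convex Optimization Formulations for Two-layer Networks". In: *International Conference on Machine Learning*. 2020, pp. 7695–7705.

[RF08] Volker Roth and Bernd Fischer. "The group-lasso for generalized linear models: uniqueness of solutions and efficient algorithms". In: *International Conference on Machine Learning*. 2008.

[RZH04] Saharon Rosset, Ji Zhu, and Trevor Hastie. "Boosting as a regularized path to a maximum margin classifier". In: *Journal of Machine Learning Research* 5 (2004), pp. 941–973.

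[Tib13] Ryan J. Tibshirani. "The lasso problem and uniqueness". In: *Electronic Journal of Statistics* 7 (2013), pp. 1456–1490.

[Vai+12] Samuel Vaiter et al. "The degrees of freedom of the Group Lasso for a General Design". arXiv:1212.6478 (2012).

[YL06] Ming Yuan and Yi Lin. "Model selection and estimation in regression with grouped variables". In: *Journal of the Royal Statistical Society: Series B* 68.1 (2006), pp. 49–67.

## Appendix A. The Group Lasso: Proofs

**Proposition 2** *Under Assumption 1, $f_\lambda$ has exactly one minimizer for every $\lambda>0$.*

**Proof** A minimizer exists because $f_\lambda$ is continuous and coercive. Suppose there are two, and write them as $u\pm h$ with $h\ne0$. Expanding the squares gives

$$
f_\lambda(u+h)+f_\lambda(u-h)-2f_\lambda(u)=\|Xh\|^2+\lambda\sum_i\big(\|u_i+h_i\|+\|u_i-h_i\|-\|2u_i\|\big). \tag{1}
$$

The left side is at most zero and each term on the right is non-negative, so all of them vanish. Hence $u$ is a minimizer and $Xh=0$. Moreover, each $h_i$ is a multiple of $u_i$, since equality in the Euclidean triangle inequality makes both summands multiples of their sum.

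For the blocks with $u_i\ne0$, put $z_i=u_i/\|u_i\|$. Since $Xh=0$ and $h\neq0$, the vectors $X_iz_i\in\mathbb{R}^n$ are linearly dependent. If there are more than $n+1$ of them, then any $n+1$ are dependent too. So there is a non-empty set $\mathcal{E}$ of at most $n+1$ of these indices with

$$
\sum_{i\in\mathcal{E}}\alpha_iX_iz_i=0,\qquad \alpha_i\ne0\text{ for all } i\in\mathcal{E}. \tag{2}
$$

Now replace $u_i$ by $(\|u_i\|+t\alpha_i)z_i$ for each $i\in\mathcal{E}$. By Eq. (2), the fit $Xu$ does not change. For small $t$ of either sign, the objective therefore changes by exactly $\lambda t\sum_{i\in\mathcal{E}}\alpha_i$. As $u$ is a minimizer, $\sum_{i\in\mathcal{E}}\alpha_i=0$. Dividing Eq. (2) by any $\alpha_j$ then expresses $X_jz_j$ as an affine combination of the other points, contradicting Assumption 1. ∎

## Appendix B. Continuity of the Solution Path: Proofs

**Proposition 3** *Suppose $\lambda\ge0$ and $\mathcal{W}^*(\lambda)=\{w\}$, and let $\epsilon>0$. For all $\mu\ge0$ sufficiently close to $\lambda$, every $v\in\mathcal{W}^*(\mu)$ satisfies $R(v-w)<\epsilon$.*

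**Proof** On the compact sphere $\mathcal{S}=\{v:R(v-w)=\epsilon\}$, the continuous function $f_\lambda-f_\lambda(w)$ is positive, and hence at least some $\delta>0$. If $|\mu-\lambda|<\delta/\epsilon$, then every $v\in\mathcal{S}$ satisfies

$$
f_\mu(v)-f_\mu(w)=f_\lambda(v)-f_\lambda(w)+(\mu-\lambda)\big(R(v)-R(w)\big)\ge\delta-|\mu-\lambda|\,\epsilon>0. \tag{3}
$$

The convex set $\mathcal{C}=\{v:f_\mu(v)\le f_\mu(w)\}$ thus contains the center $w$ and does not meet $\mathcal{S}$. It therefore lies strictly inside the sphere, and so does its subset $\mathcal{W}^*(\mu)$. ∎

**Theorem 4** *For any $X$ and $y$, the group lasso solution is continuous on the set of $\lambda\ge0$ at which it is unique. Under group general position, this set contains every $\lambda>0$.*

**Proof** The first claim follows from Proposition 3 because $R$ is a norm. The second is Proposition 2. ∎

### B.1. Cone Constraints: Proofs

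**Corollary 5** *Constrain each $w_i$ to a non-empty closed convex cone $\mathcal{K}_i$, and suppose Assumption 1 holds for unit vectors $z_i\in\mathcal{K}_i$. Then the constrained problem has a unique solution for every $\lambda>0$, and this solution is continuous in $\lambda$.*

**Proof** The feasible set $\mathcal{K}=\prod_i\mathcal{K}_i$ is non-empty and closed, so a minimizer exists. In the proof of Proposition 2, the midpoint $u$ is feasible by convexity. Each $z_i$ lies in the cone $\mathcal{K}_i$, as does $(\|u_i\|+t\alpha_i)z_i$ for small $|t|$. That proof therefore gives uniqueness. For continuity, repeat the proof of Proposition 3 with the compact set $\mathcal{S}\cap\mathcal{K}$ and the convex set $\mathcal{C}\cap\mathcal{K}$. ∎
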